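# The cost of each additional stage in learning dynamic treatment regimes with nonignorable missing covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are nonignorably missing, so are the pseudo-outcomes of Q-learning. Current methods model the missingness of the pseudo-outcome, using a nonresponse instrument or a sensitivity parameter. Because the pseudo-outcome is itself unknown, the missingness model at each stage depends on the solution at later stages. We determine what this feedback costs any method. With an exponential tilt estimated from an instrument, the minimax regret for $T$ stages and $n$ patients has order $L^T/\sqrt n$ whenever this is at most one, for an explicit $L>1$. This holds in a randomized study with seven well-covered states and a valid, strong instrument, and weighted Q-learning attains the rate. Over an infinite horizon with discount factor $\beta$, the optimal regime is identified if $\beta L<1$ and need not be if $\beta L>1$. With a known sensitivity parameter, the dependence on $T$ changes from polynomial to exponential when the odds of missingness pass $e^2$. With a nonparametric missingness model and Gaussian-type ill-posedness, the minimax regret has order $(\log\cdots\log n)^{-1/2}$, with $T-1$ logarithms.

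## 1. Introduction

A dynamic treatment regime (DTR) chooses a treatment at each of several stages from a patient's current information (Murphy, 2003). Medical records are a common source of data for learning DTRs, but whether a covariate is recorded often depends on its value. Standard imputation and weighting methods for DTRs exclude this possibility (Shortreed et al., 2014; Dong et al., 2020).

Sun, Fu and Su (2025a) isolated the difficulty. If missingness does not depend on the future, complete cases identify the last decision rule. At earlier stages, Q-learning regresses a pseudo-outcome that is computed from the next covariates and is missing whenever they are. They applied the exponential tilting model of Kim and Yu (2011) and Shao and Wang (2016) to this pseudo-outcome. Its parameter is either estimated from a nonresponse instrument or fixed in a sensitivity analysis. Their theory is written for two stages, and a three-stage simulation suggested that further stages cost little once missingness is handled correctly. Sun, Fu and Su (2025b) observed that errors in later Q-functions also reach earlier stages through the weights. To our knowledge, no lower bound is available for these models.

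In this article we ask whether this propagation is a defect of one algorithm or a limit of the data. Later records can carry information about missing covariates (Yang, Wang and Ding, 2019), so a better method might be expected. We show that in the worst case none exists. Under the instrument model, each stage multiplies the required sample size by a constant that we find exactly. If the tilt is replaced by an unknown function, each stage exponentiates the required sample size. A known or shared tilting parameter restores polynomial dependence on the number of stages, provided missingness is not extreme.

The closest ideas come from three areas.

- In offline reinforcement learning, a correct linear model for the value function permits exponential error amplification (Wang, Foster and Kakade, 2021) and nonidentification (Amortila, Jiang and Xie, 2020). We borrow the insight that an assumption about the true value function need not control backward induction near it. Those examples extrapolate to unobserved states, whereas ours cover every state.
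- Exponentially tilted means are known to be expansive in some cases (Asadi and Littman, 2017).
- A single logarithm is the usual rate in severely ill-posed problems (Fan, 1991; Chen and Reiss, 2011). Meza and Singh (2025) give upper bounds in which ill-posedness compounds across nested linear problems. Here the solution at one stage perturbs the operator at the next.

In the longitudinal models of Wang et al. (2025) and Díaz (2026), missingness depends on the missing variables themselves, so the feedback studied here does not arise.

## 2. Method

### 2.1 Setting and notation

There are $n$ independent patients and $T\ge2$ stages. At stage $t$, a patient has covariates $X_t\in\mathcal X_t$, receives treatment $A_t\in\{-1,1\}$ and has outcome $Y_t$. Let $R_t$ indicate that $X_t$ is recorded, with $R_1=1$. The patient's *record* is $(R_t,R_tX_t,A_t,Y_t)_{t\le T}$. The aim is to maximize the mean of $\sum_tY_t$. We call a pair $c=(x,a)$ a *cell*.

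*Assumption 1 (Randomized Markov study).* Treatments are independent fair coin tosses. Given all variables up to $A_t$, the law of $(Y_t,X_{t+1},R_{t+1})$ is $K_t(\cdot\mid X_t,A_t)$. The same kernels apply under every regime. The kernel $K_T$ generates only $Y_T$.

This implies the causal assumptions and the future-independent missingness assumption of Sun, Fu and Su (2025a). It also lets us use every patient with $R_t=1$ at stage $t$. Our lower bounds are therefore not caused by confounding or by a shortage of fully complete records.

Put $V_{T+1}=0$ and define the pseudo-outcome, Q-function and value function by
$$W_t=Y_t+V_{t+1}(X_{t+1}),\qquad Q_t(c)=E(W_t\mid c),\qquad V_t(x)=\max_aQ_t(x,a).$$
The regret of a regime $d$ is its loss in mean outcome. By telescoping (Murphy, 2005), it equals
$$\operatorname{Reg}(d)=\sum_tE^d\{V_t(X_t)-Q_t(X_t,d_t(X_t))\}.$$
Write $\operatorname{osc}h=\sup h-\inf h$. If $\hat d_t$ maximizes $\hat Q_t$ at each stage, then
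$$\operatorname{Reg}(\hat d)\le\sum_t\operatorname{osc}(\hat Q_t-Q_t).\tag{1}$$

*Assumption 2 (Missingness of the pseudo-outcome).* The cells at stage $t<T$ are partitioned into known strata $u(c)$, and
$$\frac{P(R_{t+1}=0\mid c,W_t)}{P(R_{t+1}=1\mid c,W_t)}=b_t\{u(c)\}\,f_t(W_t),\tag{2}$$
where $f_t>0$ and $b_t\ge0$ is unknown.

Whatever distinguishes cells within a stratum is the nonresponse instrument. With $f_t(w)=e^{\gamma_tw}$, this is the Markov form of Assumption 5 of Sun, Fu and Su (2025a). With known $\gamma_t$ and one cell per stratum, it is the Markov form of their Assumption 6. Their pseudo-outcome also includes past outcomes, which factor out of an exponential tilt. As in their work, (2) is a working model: it conditions on $W_t$ and not on all of $X_{t+1}$.

### 2.2 Weighted Q-learning

At a given stage, let $p_c=P(R_{t+1}=0\mid c)$. Let $G_c$ be the law of $(Y_t,X_{t+1})$ given $c$ and $R_{t+1}=1$, and write $G_ch$ for the integral of $h$. At stage $T$, let $p_c=0$ and let $G_c$ be the law of $Y_T$. Bayes' rule and (2) give
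$$\frac{p_c}{1-p_c}=b_t\{u(c)\}\,G_cf_t(W_t),\qquad Q_t(c)=(1-p_c)G_cW_t+p_c\frac{G_c\{W_tf_t(W_t)\}}{G_cf_t(W_t)}.\tag{3}$$

For the exponential tilt, fix two known cells $c_+,c_-$ in one stratum and define
$$\Psi_c(w,g)=(1-p_c)G_cw+p_c\frac{G_c(we^{gw})}{G_ce^{gw}},\qquad \psi_t(g)=\log\frac{G_{c_+}e^{gW_t}}{G_{c_-}e^{gW_t}}.$$
Then (3) says that
$$\psi_t(\gamma_t)=\operatorname{logit}p_{c_+}-\operatorname{logit}p_{c_-},\qquad Q_t(c)=\Psi_c(W_t,\gamma_t).\tag{4}$$

Given a bound $\Gamma$ on $|\gamma_t|$, weighted Q-learning starts from the cell means of $Y_T$ and repeats three steps for $t=T-1,\dots,1$.

1. Replace $p_c$ and $G_c$ by their empirical versions, and $W_t$ by $\hat W_t=Y_t+\max_a\hat Q_{t+1}(X_{t+1},a)$.
2. Let $\hat\gamma_t$ be any solution in $[-\Gamma,\Gamma]$ of the first equation in (4). If there is none, take $\Gamma$ when the left side is always too small and $-\Gamma$ otherwise.
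3. Obtain $\hat Q_t$ from the second equation in (4).

Undefined quantities are given arbitrary values.

### 2.3 Why does estimating the weights amplify errors?

Suppose the errors in the pseudo-outcome span an interval of length $\delta$. Averaging cannot widen this interval. But the errors can change the apparent effect of the instrument by $\delta$. If the true effect is $\Delta$, the estimate of $\gamma_t$ moves by about $|\gamma_t|\delta/\Delta$. If the Q-function has slope $\kappa$ in $\gamma_t$, the new error can be $(1+\kappa|\gamma_t|/\Delta)\delta$. The next section shows that no use of the full records avoids this factor.

## 3. Minimax properties

Infima below are over all procedures based on the $n$ records, including randomized ones.

### 3.1 The nonresponse instrument model

*Assumption 3 (Coverage and instrument strength).* At every stage:

(i) $\mathcal X_t$ has at most $N$ points, $Y_t$ takes at most $N$ values in each cell, and $P(R_t=1,X_t=x)\ge q$ for all $x\in\mathcal X_t$.

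(ii) The range of $W_t$ within each cell is at most 1.

At every stage $t<T$:

(iii) $q\le p_c\le3/4$, and $f_t(w)=e^{\gamma_tw}$ with $|\gamma_t|\le\Gamma$.

(iv) $\partial_g\Psi_c(W_t,g)\le\kappa$ and $\psi_t'(g)\ge\Delta$ for all cells $c$ and all $|g|\le\Gamma$.

Here $\partial_g\Psi_c$ is $p_c$ times the tilted variance of $W_t$, so $\kappa\Gamma$ bounds the one-stage bias of complete case analysis. The derivative $\psi_t'$ is the effect of the instrument on the tilted mean of $W_t$. Let $\mathcal P_{\rm IV}$ be the class of laws satisfying Assumptions 1–3, and put
$$L=1+\kappa\Gamma/\Delta .$$

**Theorem 1.** *Let $0<\Gamma\le2$, $0<\Delta\le1/\Gamma$, $0<\kappa\le1/10$, $N\ge7$ and $0<q\le\min(4\kappa,1/30)$. There is a constant $C$, independent of $T$ and $n$, such that*
$$C^{-1}\min\Big(1,\frac{L^T}{\sqrt n}\Big)\le\inf_{\hat d}\sup_{\mathcal P_{\rm IV}}E\min\{1,\operatorname{Reg}(\hat d)\}\le C\min\Big(1,\frac{L^T}{\sqrt n}\Big).$$
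*Weighted Q-learning attains the upper bound. Moreover, even if all $|Y_t|\le2+\Delta$,*
$$\inf_{\hat d}\sup_{\mathcal P_{\rm IV}}E\operatorname{Reg}(\hat d)\ge C^{-1}\log\big(1+L^T/\sqrt n\big).$$

Thus a small truncated regret $\epsilon$ requires $n\asymp L^{2T}/\epsilon^2$ patients. If $\Gamma=2$ and $\Delta=\kappa=0.1$, each stage multiplies this by nine. If $\log n=o(T)$, the worst-case regret grows at least linearly in $T$.

*Remark 1.* No instrument is strong enough to remove the effect: every $\Delta$ is allowed for some $\Gamma>0$, and always $L>1$.

*Remark 2.* If all $\gamma_t$ are equal, estimating their value once, at stage $T-1$, gives expected truncated regret at most $CT^2/\sqrt n$. This is proved in Appendix B.

Over an infinite horizon, the same feedback can destroy identification. Let $K_t\equiv K$, discount outcomes by $\beta\in(0,1)$, and put $W_t=Y_t+\beta V(X_{t+1})$. Keep Assumptions 1–3, replacing the coverage bound in (i) by positive initial probability for each state.

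**Theorem 2.** *Take the constants of Theorem 1. If $\beta L<1$, the law of the record identifies the set of optimal regimes. If $\beta L>1$, two laws in the model give the entire infinite record the same distribution and have no optimal regime in common.*

### 3.2 The sensitivity analysis model

Let $\mathcal P_{\rm SA}$ contain the laws satisfying Assumptions 1, 2 and 3(i), with $f_t(w)=e^{\gamma_tw}$ for known $\gamma_t$. We require that $|\gamma_t|$ and the within-cell range of $W_t$ be at most $N$, and that the odds in (2) be at most $\Omega$.

**Theorem 3.** *If $\Omega<e^2$, weighted Q-learning with the known $\gamma_t$ satisfies*
$$\sup_{\mathcal P_{\rm SA}}E\min\{1,\operatorname{Reg}(\hat d)\}\le CT^2/\sqrt n.$$
*If $\Omega>e^2$, $\gamma_t\equiv4$, $N\ge7$ and $q$ is small enough, then for some $L_0>1$,*
$$\inf_{\hat d}\sup_{\mathcal P_{\rm SA}}E\min\{1,\operatorname{Reg}(\hat d)\}\ge C^{-1}\min(1,L_0^T/\sqrt n).$$
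*The constants do not depend on $T$ or $n$.*

Sensitivity analysis is therefore stable when the modelled missingness probabilities stay uniformly below $e^2/(1+e^2)\approx0.88$, and this number cannot be raised.

### 3.3 The nonparametric instrument model

In one-stage problems, a complete instrument removes the need for a parametric tilt (d'Haultfœuille, 2010). We now make this relaxation in (2). Let every $\mathcal X_t$ equal a compact set $\mathcal X\subset\mathbb R^k$. Let $Y_t=0$ for $t<T$ and $Y_T\in\{0,1\}$. Put
$$\omega(s)=\{\log(e+1/s)\}^{-1/2},\qquad\omega(0)=0.$$

*Assumption 4 (Smoothness and completeness).* For a constant $M$ and each relevant stage:

(i) $P(R_t=1,\|X_t-x\|\le r)\ge r^k/M$ for $x\in\mathcal X$ and $0<r\le1$.

(ii) $x\mapsto\int h\,dK_t(\cdot\mid x,a)$ is $M$-Lipschitz whenever $h$ is 1-Lipschitz and $|h|\le1$.

(iii) $f_t:[0,1]\to[1/2,2]$ is 1-Lipschitz, $b_t\le M$, and $b_t(u^*)=1$ in a known stratum $u^*$.

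(iv) Let $\mathcal W_t$ be the union of the supports of $W_t$ over cells with $b_t>0$. Every 1-Lipschitz $h:[0,1]\to[-1,1]$ satisfies
$$\sup_{\mathcal W_t}|h|\le M\,\omega\Big(\sup_{c\in u^*}|G_ch(W_t)|\Big).$$

Condition (iv) is the degree of completeness supplied by a Gaussian location family reflected into an interval, as Appendix E verifies. Let $\mathcal P_{\rm NP}$ be the class satisfying Assumptions 1, 2 and 4. Write $\log_j$ for the $j$-fold iterated logarithm.

**Theorem 4.** *Fix $T\ge2$. For every $\mathcal X$ and $M$, there is a constant $C$ such that, for all large $n$,*
$$\inf_{\hat d}\sup_{\mathcal P_{\rm NP}}E\operatorname{Reg}(\hat d)\le C(\log_{T-1}n)^{-1/2}.$$
*For a fixed $\mathcal X\subset\mathbb R^3$ with two strata, and all sufficiently large $M$, the reverse inequality holds with a positive constant in place of $C$.*

The optimal regime is identified and can be learned uniformly. Yet regret $\epsilon$ requires a sample size that is a tower of $T-1$ exponentials with a multiple of $\epsilon^{-2}$ on top.

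*Remark 3.* The tower comes from placing the model on the pseudo-outcome. Suppose instead that the odds given $(c,X_{t+1})$ are $b_tf_t$ evaluated at a known Lipschitz index of $X_{t+1}$, and that (iv) holds for that index. In the proof of (9) below, the error $\delta_{t+1}$ then stays outside $\omega$. The regret is $O\{(\log n)^{-1/2}\}$ for every fixed $T$.

## 4. Discussion

Modelling missingness through the pseudo-outcome reduces many missing covariates to one scalar, so that a simple instrument suffices. Our results give the price of this reduction. Weighted Q-learning is rate optimal in the instrument model, but the model requires exponentially many patients as stages are added. Studies with many stages can avoid this by sharing the tilting parameter across stages or by treating it as a sensitivity parameter. The ratio of selection bias to instrument effect, $L-1$, indicates how soon the problem can become serious.

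The lower bounds are worst-case statements. They use laws under which later records do not reveal the relevant feature of the missing covariates, and other laws may be much easier. The examples for Theorems 1 and 2 use the fact that (2) is a working model. Those for Theorems 3 and 4 satisfy (2) conditionally on all covariates. We have not determined the exact base $L$ outside the stated parameter range, or the behaviour at $\beta L=1$ and $\Omega=e^2$.

## Appendix A: Two lemmas

Throughout the appendices, $C$ denotes a constant that may change from line to line. It depends on $T$ only in Appendix E.

**Lemma 1.** *Fix a cell, with $G$ finitely supported, and fix $g$. For a function $w$, put*
$$m=\frac{G(we^{gw})}{Ge^{gw}},\qquad o(v)=\frac{p}{1-p}\,\frac{e^{gv}}{Ge^{gw}}.$$
*The derivative of $\Psi(w,g)$ in the direction $h$ is*
$$(1-p)\,G\big(h\,[1+o(w)\{1+g(w-m)\}]\big).\tag{5}$$
*The weights on $h$ sum to one. If $o(m)\le e^2$ at every point of the segment from $w$ to $w+h$, then $\Psi(w+h,g)-\Psi(w,g)\in[\min h,\max h]$.*

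*Proof.* Differentiation gives (5). The weights sum to one because adding a constant to $w$ adds that constant to $\Psi$. With $s=g(w-m)$, the square bracket equals $1+o(m)e^s(1+s)$. Since $e^s(1+s)\ge-e^{-2}$, it is nonnegative when $o(m)\le e^2$. Now integrate along the segment. ∎

**Lemma 2.** *Let $P^0,P^1$ satisfy Assumption 1 with the same initial law. Suppose that, in every cell at a stage $t<T$ where their kernels differ:*

*(a) $Y_t$ is the same constant under both laws, and the kernels agree on $\{R_{t+1}=1\}$;*

*(b) the signed measure $(K_t^1-K_t^0)(X_{t+1}\in\cdot\,,R_{t+1}=0\mid c)$ integrates $x\mapsto K^0_{t+1}(B\mid x,a)$ to zero, for all $a$ and all events $B$.*

*If $K_T^0=K_T^1$, the records have the same law.*

*Suppose instead that $\mathrm{KL}(K_T^1\|K_T^0)\le1/(2n)$ in every cell, and that an initial state $x$ of probability $\pi_0$ has $Q_1^j(x,1)-Q_1^j(x,-1)=(2j-1)D$ with $D>0$. Then every procedure has regret at least $\pi_0D$ with probability at least $1/4$ under one of the two laws.*

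*Proof.* Let $P'$ use $K_t^1$ for $t<T$ and $K_T^0$ at the end. We show by backward induction that the law $\Lambda_t(\cdot\mid x)$ of the record from $A_t$ onwards, given $X_t=x$, is the same under $P'$ and $P^0$.

This is clear at $T$. Assume it at $t+1$. Under $P^0$, each probability $\Lambda_{t+1}(B\mid x)$ is an average over $a$ of integrals against $K_{t+1}^0(\cdot\mid x,a)$, with integrands free of $x$. By (b), transitions with $R_{t+1}=0$ therefore contribute equally to $\Lambda_t$ under the two laws. By (a), so do transitions with $R_{t+1}=1$. This completes the induction.

The divergence of $P^1$ from $P'$ for $n$ complete trajectories is at most $1/2$. By Pinsker's inequality, the samples of records under $P^0$ and $P^1$ are within total variation distance $1/2$. Any test between them thus errs with probability at least $1/4$ under one law (Tsybakov, 2009, Chapter 2). The decision $\hat d_1(x)$ is such a test, and an error costs at least $\pi_0D$. ∎

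We will check the divergence condition using the bound $(s'-s)^2/\{s(1-s)\}$ for Bernoulli laws. It holds if $s\in[1/4,3/4]$ and $|s'-s|\le1/(4\sqrt n)$.

## Appendix B: Proof of Theorem 1

### B.1 Upper bound

Let $\varepsilon_t=\max_c(|\hat p_c-p_c|+\|\hat G_c-G_c\|_1)$, with $\varepsilon_t=3$ if some cell has no recorded transition. Each patient supplies a recorded transition from a given cell with probability at least $q/8$. Each $G_c$ has at most $N^2$ atoms. Hence $E\varepsilon_t\le C/\sqrt n$.

**Lemma 3.** *Let $t<T$. Suppose that $\hat W_t-W_t$ lies in an interval $I$ of length $\delta$, that $\hat W_t$ has range at most $5/4$ under each $G_c$, and that $\varepsilon_t\le q/2$. Then*
$$|\hat\gamma_t-\gamma_t|\le\frac{\Gamma\delta+C\varepsilon_t}{\Delta},\qquad \operatorname{osc}(\hat Q_t-Q_t)\le\delta+\kappa|\hat\gamma_t-\gamma_t|+C\varepsilon_t.\tag{6}$$
*The second inequality holds for any $\hat\gamma_t\in[-\Gamma,\Gamma]$.*

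*Proof.* Replacing $W_t$ by $\hat W_t$ changes each $\log G_ce^{gW_t}$ by an element of $gI$. Thus $|\hat\psi_t-\psi_t|\le\Gamma\delta+C\varepsilon_t$ on $[-\Gamma,\Gamma]$. The estimated difference of logits is within $C\varepsilon_t$ of $\psi_t(\gamma_t)$.

If $\hat\gamma_t>\gamma_t$, then Step 2 ensures that $\hat\psi_t(\hat\gamma_t)$ is at most that estimated difference. Therefore
$$\Delta(\hat\gamma_t-\gamma_t)\le\psi_t(\hat\gamma_t)-\psi_t(\gamma_t)\le\Gamma\delta+C\varepsilon_t.$$
The case $\hat\gamma_t<\gamma_t$ is symmetric.

Now pass from $Q_t$ to $\hat Q_t$ in three steps. First, changing $\gamma_t$ to $\hat\gamma_t$ adds an element of $(\hat\gamma_t-\gamma_t)[0,\kappa]$ in each cell.

Second, change $W_t$ to $\hat W_t$. Along the segment the range is at most $5/4$, so every tilted variance $v(s)$ is at most $25/64$. Hence
$$\log o(m)=\operatorname{logit}p_c+\int_0^{\hat\gamma_t}s\,v(s)\,ds\le\log3+\frac{25}{32}<2.$$
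By Lemma 1, this step adds an element of $I$.

Third, replacing $(p_c,G_c)$ by their estimates changes the result by at most $C\varepsilon_t$. ∎

Put $\delta_t=\operatorname{osc}(\hat Q_t-Q_t)$, so that $\delta_T\le C\varepsilon_T$. Maximizing over treatments keeps errors in the same interval. Lemma 3 therefore gives
$$\delta_t\le L\delta_{t+1}+C\varepsilon_t\quad\text{whenever }\delta_{t+1}\le1/4\text{ and }\varepsilon_t\le q/2.$$
Let $S=C\sum_sL^{s-1}\varepsilon_s$ with $C$ large. If $S\le1/4$, backward induction gives $\delta_t\le C\sum_{s\ge t}L^{s-t}\varepsilon_s\le L^{1-t}S$. Then (1) gives $\operatorname{Reg}\le SL/(L-1)$. So $\min(1,\operatorname{Reg})\le CS$ in all cases, and $ES\le CL^T/\sqrt n$.

For Remark 2, the single estimate has error at most $C(\varepsilon_T+\varepsilon_{T-1})$ when these are small. Take $S=C\sum_s\varepsilon_s+CT(\varepsilon_T+\varepsilon_{T-1})$. When $S\le1/4$, the second inequality in (6) gives $\delta_t\le S$ for all $t$, and so $\operatorname{Reg}\le TS$. Finally $ES\le CT/\sqrt n$.

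### B.2 Lower bound

**A recursion.** For $\delta\ge0$, let $\eta(\delta)\in[0,\Gamma)$ be the unique nonnegative solution of
$$(\Delta+\delta)\eta+\log\cosh(\eta/2)=\Gamma\delta.\tag{7}$$
Define $\Phi(\delta)=\delta+2\kappa\tanh\{\eta(\delta)/2\}$ and
$$\delta_T=\frac1{4\sqrt n},\qquad\delta_t=\Phi(\delta_{t+1}),\qquad\eta_t=\eta(\delta_{t+1}),\qquad\tau_t=\tfrac12\tanh(\eta_t/2).$$

Since $\eta\le\Gamma\delta/\Delta$ and $\log\cosh(\eta/2)\le\eta^2/8$, equation (7) gives $\eta\ge\Gamma\delta/\{\Delta+\delta+\Gamma\delta/(8\Delta)\}$. Using $\tanh s\ge s/(1+s)$, we obtain a constant $B>0$ such that
$$\Phi(\delta)\ge\delta+\frac{(L-1)\delta}{1+B\delta}.\tag{8}$$
Put $s=2B\delta$. Because $s/(1+s/2)\ge1-e^{-s}$,
$$e^{2B\Phi(\delta)}-1\ge e^s\{1+(L-1)(1-e^{-s})\}-1=L(e^{2B\delta}-1).$$
Iterating gives $e^{2B\delta_1}-1\ge2BL^{T-1}\delta_T$. Hence $\delta_1\ge C^{-1}\log(1+L^T/\sqrt n)$.

**Two laws.** Five states have the form $(Z,\xi)$. Here $Z$ is a baseline instrument, and $\xi=(\xi_1,\xi_{-1})\in\{0,1\}^2$. Four states have $Z=1$, and the fifth is $(0,11)$. There is also an absorbing state $*$ and a state $\circ$ that occurs only at stage 1. The initial law is uniform on these seven states.

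The strata are given by $(\xi,a)$, and each cell of $*$ or $\circ$ is its own stratum. Take $c_+=((1,11),1)$ and $c_-=((0,11),1)$. Put $\varrho=e^\Gamma/(1+e^\Gamma)$ and $\bar m=(1-4\kappa)\varrho+2\kappa$. For $j=0,1$, define $P^j$ as follows.

- If $Z=1$ and $t<T$, then $Y_t=\xi_a$, and the next state has $Z=1$ and is missing with probability $4\kappa$. The law of the next $\xi$ on $(00,01,10,11)$ is
$$(1-\varrho,\ \varrho/3,\ \varrho/3,\ \varrho/3)\ \text{ if recorded},\qquad(\tfrac12-j\tau_t,\ j\tau_t,\ j\tau_t,\ \tfrac12-j\tau_t)\ \text{ if missing}.$$
At the last stage, $Y_T$ is $\xi_a$ plus a Bernoulli$(1/2+j\delta_T)$ variable.
- If $Z=0$, the state never changes, $Y_t=\bar m$ for $t<T$, and $Y_T=2-\bar m-\Delta$. The missingness probability $p_0$ satisfies
$$\operatorname{logit}p_0=\operatorname{logit}(4\kappa)+\Gamma\Delta+\log\cosh(\Gamma/2).$$
- At $\circ$, treatment $1$ has the kernel of $c_+$. Treatment $-1$ pays $r$ and leads to $*$, which pays $r$ at each stage. Transitions into $*$ are missing with probability $1/2$. Choose $r$ so that $Tr=Q_1^0(\circ,1)+\delta_1/2$. Then $0\le r\le2$.

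**Membership in the model.** Put $v_t=1/2+(T-t)\bar m$. In a cell with $Z=1$, the next $\max\xi$ has mean $\bar m+4\kappa j\tau_t$. Backward induction therefore gives
$$V_t^j(1,\xi)=\max\xi+v_t+j\delta_t,\qquad V_t^j(0,11)=\tfrac32+v_t-\bar m-\Delta.$$
In a cell with $Z=1$ and $t<T$, the pseudo-outcome is a constant plus the next $\max\xi$. This binary variable has log odds $\Gamma$ when recorded and $j\eta_t$ when missing. Within the cell, (2) thus holds with
$$\gamma_t^j=-\Gamma+j\eta_t\in[-\Gamma,0).$$
The same applies to $(\circ,1)$. In all other cells, $W_t$ is constant.

It remains to check that the two cells in each stratum $(11,a)$ share the same $b_t$. This is the first equation in (4). The displayed values give
$$\psi_t^j(g)=g(\Delta+j\delta_{t+1})+\log\cosh\frac{\Gamma+g}2-\log\cosh\frac\Gamma2.$$
For $j=0$, (4) is the definition of $p_0$. Equation (7) says exactly that $\psi_t^1(\gamma_t^1)=\psi_t^0(\gamma_t^0)$, so (4) also holds for $j=1$.

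For Assumption 3, note that $(\psi_t^j)'\ge\Delta$ on $[-\Gamma,\Gamma]$ and $\partial_g\Psi_c\le4\kappa/4=\kappa$. All ranges are at most 1. Also $p_0\ge4\kappa$ and
$$\operatorname{logit}p_0\le\log(2/3)+1+\log\cosh1<\log3.$$
Each state is recorded with probability at least $\min\{1/28,\ (4/7)(3/5)/(1+e^2)\}>1/30$. Hence $P^0,P^1\in\mathcal P_{\rm IV}$.

**Indistinguishability.** The signed measure in Lemma 2(b) is a multiple of $(-1,1,1,-1)$. It annihilates every function of a single coordinate of $\xi$, reflecting the familiar fact that a trial does not identify the joint law of potential outcomes. The kernel $K_{t+1}^0(\cdot\mid(1,\xi),a)$ depends only on $\xi_a$. Lemma 2 therefore applies with $\pi_0=1/7$ and $D=\delta_1/2$. Both lower bounds follow. ∎

## Appendix C: Proof of Theorem 2

Two laws with the same record distribution have the same $p_c$ and $G_c$. Call their Q-functions $Q$ and $Q'$. The difference of their pseudo-outcomes lies in an interval of length $\beta\operatorname{osc}(Q'-Q)$. Both pseudo-outcomes have range at most 1 in each cell, and both laws satisfy (4). Lemma 3 with $\varepsilon_t=0$ gives
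$$\operatorname{osc}(Q'-Q)\le\beta L\operatorname{osc}(Q'-Q).$$
If $\beta L<1$, then $Q'-Q$ is constant and the optimal regimes coincide.

Now let $\beta L>1$. By (8), $\beta\Phi(\delta)>\delta$ for small $\delta>0$. Since $\Phi(\delta)\le\delta+2\kappa$, the reverse holds for large $\delta$. Choose $\delta>0$ with $\delta=\beta\Phi(\delta)$.

Use the transitions of Appendix B.2 with $\eta_t\equiv\eta(\delta)$, and pay $\xi_a/\beta$ when $Z=1$. Under $P^j$, the next $\max\xi$ has mean $m_j=\bar m+j\{\Phi(\delta)-\delta\}$. The Bellman equation gives
$$\beta V^j(1,\xi)=\max\xi+v^j,\qquad v^j=\frac{\beta m_j}{1-\beta}.$$
The choice of $\delta$ yields $v^1-v^0=\delta$.

When $Z=0$, pay the constant $(1-\beta)(1/\beta+1/2+v^0-\Delta)$. Then $\psi^j$ has the same form as before, and both laws belong to the model. Choose $r$ so that $r/(1-\beta)$ lies midway between $Q^0(\circ,1)$ and $Q^1(\circ,1)=Q^0(\circ,1)+\Phi(\delta)$. The unique optimal treatments at $\circ$ are then opposite.

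Outcomes are the same function of the cell under both laws. Lemma 2 therefore shows that every finite part of the record has the same distribution, and so does the whole record. ∎

## Appendix D: Proof of Theorem 3

**Upper bound.** Use $\delta_t$ and $\varepsilon_t$ as in Appendix B.1. At $w=W_t$, the function $o$ of Lemma 1 gives the true odds. Along the segment to $\hat W_t$, its values on the support are at most $\Omega e^{N\delta_{t+1}}$. So is $o(m)$, since $o$ is monotone and $m$ lies between the extreme support values.

As $\Omega<e^2$, Lemma 1 gives $\delta_t\le\delta_{t+1}+C\varepsilon_t$ while these errors are below a fixed constant. As before, $\min(1,\operatorname{Reg})\le CT\sum_t\varepsilon_t$, which has mean at most $CT^2/\sqrt n$.

**Lower bound.** Take states $\mathsf s,\mathsf h_1,\mathsf h_{-1},\mathsf l,\mathsf r$ and an initial state $\circ$, with uniform initial law and one cell per stratum. Fix $p$ with $e^2<p/(1-p)<\Omega$. For $t<T$, the transitions are as follows.

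- At $\mathsf h_\sigma$, treatment $\sigma$ pays 1 and leads to $\mathsf s$. The other treatment pays 0 and leads to $\mathsf r$.
- At $\mathsf l$, each of these two results has probability $1/2$ under either treatment.
- At $\mathsf r$, treatment $1$ pays 0 and stays. Treatment $-1$ pays $-1$ and leads to $\mathsf s$.
- At $\mathsf s$, the next state is missing with probability $p$. When recorded, it is $\mathsf l$ with probability $\alpha$ and each $\mathsf h_\sigma$ with probability $(1-\alpha)/2$. When missing, it has this law tilted by $e^{4V^j_{t+1}}$.

The first three kinds of transition are always recorded. Let $w_0$ equal 1 at $\mathsf h_{\pm1}$ and $1/2$ at $\mathsf l$, and let $\mathsf s$ pay $-\Psi(w_0,4)$. At stage $T$, the states $\mathsf h_{\pm1},\mathsf l,\mathsf r$ pay $1,1/2,0$, and $\mathsf s$ pays a Bernoulli$(1/2+j\delta_T)$ variable minus $1/2$.

At $w=w_0$, as $\alpha\to0$, we have $m\to1$ and $o(1)\to p/(1-p)$. The square bracket in (5) at $\mathsf l$ tends to $1-e^{-2}p/(1-p)<0$. Fix $\alpha$ so that $o(1)<\Omega$ and $\mathsf l$ has a negative weight $-\theta$. Then
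$$\chi(\delta)=\Psi\{(1+\delta)w_0,4\}-\Psi(w_0,4)$$
has $\chi'(0)=(1+\theta)-\theta/2=1+\theta/2$. Choose $\delta^*\in(0,1/2]$ so that, on $[0,\delta^*]$, $\chi$ is increasing, $\chi(\delta)\ge(1+\theta/4)\delta$, and the odds stay below $\Omega$.

Put $\delta_{T+1}=0$ and $\delta_t=\chi(\delta_{t+2})$ for $t<T$. Take $\delta_T$ as large as possible subject to $\delta_T\le1/(4\sqrt n)$ and all $\delta_t\le\delta^*$. Backward induction gives
$$V_t^j(\mathsf s)=j\delta_t,\qquad V_t^j(\mathsf r)=0,\qquad V_t^j=(1+j\delta_{t+1})w_0\ \text{ on }\{\mathsf h_{\pm1},\mathsf l\}.$$
Let $t_0\in\{1,2\}$ have the parity of $T$. Then
$$\delta_{t_0}\ge\min\{\delta^*,\ (1+\theta/4)^{(T-2)/2}/(4\sqrt n)\}.$$
At $\circ$, treatment $1$ acts as $\mathsf s$ does if $t_0=1$, and otherwise pays 0 and leads to $\mathsf s$. Treatment $-1$ pays $\delta_{t_0}/2$ and leads to $\mathsf r$. These moves to $\mathsf s$ and $\mathsf r$ are recorded.

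At every stage $P(X_t=\mathsf s)\in[1/6,1/2]$, so coverage holds with $q$ independent of $T$. The two kernels agree at stage $T-1$. Earlier, their difference is a multiple of $(1/2,1/2,-1)$ on $(\mathsf h_1,\mathsf h_{-1},\mathsf l)$. The kernel at $\mathsf l$ is the average of those at $\mathsf h_{\pm1}$. Lemma 2 thus applies with $\pi_0=1/6$ and $D=\delta_{t_0}/2$, and we may take $L_0=(1+\theta/4)^{1/2}$. ∎

## Appendix E: Proof of Theorem 4

### E.1 Upper bound

Let $J_t$ be the law of $(X_t,A_t,Y_t,R_{t+1},R_{t+1}X_{t+1})$ restricted to $\{R_t=1\}$. Let $d_{\rm BL}$ be the largest difference of integrals over 1-Lipschitz functions bounded by one. On a bounded Euclidean set, the empirical measure has expected $d_{\rm BL}$ error at most $Cn^{-\alpha}$ for some $\alpha>0$ (Dudley, 1969).

Choose $\hat P\in\mathcal P_{\rm NP}$ to minimize, within $1/n$, the sum over $t$ of the distances from its $J_t$ to the empirical versions. A countable dense subclass suffices for this choice. Use the optimal regime of $\hat P$. With probability at least $1-Cn^{-\alpha/2}$, all $d_{\rm BL}(\hat J_t,J_t)\le s:=n^{-\alpha/2}$. Work on this event.

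For a cell $(x,a)$, average against the weight $1(A_t=a)(1-\|X_t-x\|/r)_+$. By Assumption 4(i), its mass is at least $r^k/C$ under both laws. By 4(ii), averaging changes the integral of a bounded Lipschitz test function by at most $Cr$. Also $1-p_c\ge1/(1+2M)$. Taking $r=s^{1/(k+2)}$ gives, in every cell,
$$|\hat p_c-p_c|+d_{\rm BL}(\hat G_c,G_c)\le C(r+sr^{-k-1})\le Cs^{1/(k+2)}=:\varepsilon.$$

Let $\delta_t=\|\hat Q_t-Q_t\|_\infty$, so $\delta_T\le C\varepsilon$. By 4(ii) and induction, all $V_t$ are $C$-Lipschitz. Applying the first identity in (3) to both laws gives
$$\sup_{c\in u^*}|G_c(\hat f_t-f_t)(W_t)|\le C(\varepsilon+\delta_{t+1}).$$
Assumption 4(iv), applied to $(\hat f_t-f_t)/2$, now bounds $|\hat f_t-f_t|$ on $\mathcal W_t$ by $C\omega(\varepsilon+\delta_{t+1})$. Insert this in the second identity in (3). Cells with $b_t=0$ have $p_c=0$ and need no bound on $\hat f_t-f_t$. We obtain
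$$\delta_t\le C\{\varepsilon+\delta_{t+1}+\omega(\varepsilon+\delta_{t+1})\}.\tag{9}$$
Hence $\delta_{T-i}\le C(\log_in)^{-1/2}$ for $1\le i<T$. Now apply (1), and use $\operatorname{Reg}\le1$ off the event.

### E.2 Lower bound

Let $\mathcal X$ be the union of a square $[-1,1]^2$, an interval $[0,\pi]$ and a point $*$, placed at mutual distance at least 2 in $\mathbb R^3$. Let $\nu$ be the equal mixture of the uniform laws on these three parts.

From $*$, the next state has law $\nu$ and is always recorded. All other cells form the stratum $u^*$. The initial law will give weight $1/2$ to $\nu$. This ensures Assumption 4(i), with $M$ depending only on $T$.

We construct $P^0$ and $P^1$ backwards so that, on the square,
$$Q_t^j\{(x,y),a\}=\mu_t+a(\ell_tx+j\delta_ty).\tag{10}$$
At stage $T$, take $\mu_T=1/2$, $\ell_T=1/4$ and $\delta_T=1/(4\sqrt n)$. Let $Y_T$ have mean (10) on the square and mean $1/2$ elsewhere.

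Assume (10) at stage $t+1$, and write its coefficients as $\mu,\ell,\delta$. Then $V_{t+1}^j(x,y)=\mu+|\ell x+j\delta y|$. The induction will show that $\delta\to0$ as $n\to\infty$, so we may take $\delta$ small.

**Step 1: The missingness functions.** Let $\langle\varphi\rangle$ be the distance from $\varphi$ to $2\pi\mathbb Z$. Put
$$w(\varphi)=\mu+\ell\langle\varphi\rangle/\pi,\qquad\lambda=\ell/(3\pi),\qquad m=\big\lceil2\sqrt{\log(1/\delta)}\,\big\rceil,$$
$$h(\varphi)=m^{-1}\{\cos m\varphi-2e^{2-2m}\cos(m-2)\varphi+e^{8-4m}\cos(m-4)\varphi\}.$$
Define
$$f_t^j\{w(\varphi)\}=F^j(\varphi):=1+\lambda\{\cos\varphi+jh(\varphi)\},$$
and extend $f_t^j$ continuously by constants outside $[\mu,\mu+\ell]$. For large $m$ we have $|h|\le1$ and $|h'|\le2$, so 4(iii) holds.

In each cell of $u^*$ we will specify a measure $S$ for the recorded next state. It is supported on the square, is symmetric about the origin, and is the same under both laws. Under $P^j$, the missing next state has measure $f_t^j(V_{t+1}^j)\,S$. This defines a kernel satisfying (2) provided that
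$$\int\{1+f_t^j(V_{t+1}^j)\}\,dS=1,\qquad j=0,1.\tag{11}$$

**Step 2: Cells in the interval.** These cells make the instrument complete, yet do not reveal $h$. Let $\mathcal N$ be standard normal. Since $E\cos i(z+\mathcal N)=e^{-i^2/2}\cos iz$ for integers $i$,
$$Eh(z+\mathcal N)=e^{-1/2}\epsilon\sin^2z\,\cos(m-2)z,\qquad\epsilon=-4m^{-1}e^{(1-m^2)/2}.$$
Define $\theta(z)\in[0,\pi]$ by
$$\cos\theta(z)=\cos z+\epsilon\sin^2z\,\cos(m-2)z.$$
One minus the square of the right side equals $\sin^2z\,\{1+O(|\epsilon|)\}$, uniformly in $z$. So $\theta$ is well defined, and it fixes $0$ and $\pi$. Differentiation gives $\theta'=1+O(m|\epsilon|)$. Hence $z-\theta(z)$ and its derivative are $O(e^{-m^2/2})=O(\delta^2)$. By construction,
$$EF^0\{\theta(z)+\mathcal N\}=EF^1(z+\mathcal N)=:O_z.$$

At state $z$, under either treatment, let $S$ be $(1+O_z)^{-1}$ times the law of
$$\pm\left(\frac{\langle\theta(z)+\mathcal N\rangle}{\pi},\ \frac{\ell\,\{\langle z+\mathcal N\rangle-\langle\theta(z)+\mathcal N\rangle\}}{\pi\delta}\right),$$
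with an independent fair sign. The second coordinate is $O(\delta)$, so this point lies in the square. Its value is $w\{\theta(z)+\mathcal N\}$ under $P^0$ and $w(z+\mathcal N)$ under $P^1$. Thus (11) holds.

For 4(ii), integrate over $\varphi=\theta(z)+\mathcal N$. The density of $\varphi$ is Lipschitz in $z$ in $L^1$. For fixed $\varphi$, the next state is $O(\delta)$-Lipschitz in $z$. The odds and $O_z$ are also uniformly Lipschitz. So the kernel satisfies 4(ii), uniformly in $n$.

For 4(iv), take a test function $H$ as in that condition, and let $\tau=\sup_{c\in u^*}|G_cH(W_t)|\le1$. The function $g=H\circ w$ is even, $2\pi$-periodic and 1-Lipschitz. Because $\theta$ maps onto $[0,\pi]$, under either law $|Eg(z+\mathcal N)|\le\tau$ for all real $z$. The Fourier coefficient of $g$ at frequency $i$ is therefore at most $\tau e^{i^2/2}$ in modulus.

Jackson's theorem states that, for each $D\ge1$, convolution with a suitable trigonometric probability density of degree at most $D$ approximates every periodic 1-Lipschitz function uniformly within $C/D$ (DeVore and Lorentz, 1993, Chapter 7). Hence
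$$\|g\|_\infty\le C/D+(2D+1)\tau e^{D^2/2}.$$
Taking $D=\lfloor1/\omega(\tau)\rfloor$, or $D\to\infty$ if $\tau=0$, gives $\|g\|_\infty\le C\omega(\tau)$. Here and in Step 3, $W_t\in[\mu,\mu+\ell]$. So 4(iv) holds.

**Step 3: Cells in the square.** These cells turn $h$ into a difference between Q-functions. Put $\tilde h=\lambda h/(1+F^0)$ and $\zeta=\lambda/(6m)$. For large $m$, we have $|mh(\varphi)-\cos m\varphi|\le1/2$. By continuity, there are points
$$\alpha_+,\alpha_0,\alpha_-\in[0,\pi/8],\qquad\beta_+,\beta_0,\beta_-\in[7\pi/8,\pi]$$
at which $\tilde h$ equals $\zeta,0,-\zeta$ respectively. Put $g_+=(\beta_+-\alpha_-)/\pi$ and $g_-=(\beta_--\alpha_+)/\pi$. Both lie in $[3/4,1]$.

For the cell $((x,y),a)$, define a probability law $\Pi$ on the six points:

- Give each of $\beta_+$ and $\alpha_-$ mass $(1+ay)/(32g_+)$.
- Give each of $\beta_-$ and $\alpha_+$ mass $(1-ay)/(32g_-)$.
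- Divide the remaining mass between $\alpha_0$ and $\beta_0$ so that $\Pi(\varphi/\pi)=1/2+ax/8$.

The first four masses total at most $1/6$. Putting all the remainder at $\alpha_0$ gives a mean of at most $7/24<3/8$. Putting it at $\beta_0$ gives at least $35/48>5/8$. So the division is possible. All six masses are affine in $(x,y)$, with bounded coefficients. Direct calculation gives
$$\Pi\tilde h=0,\qquad\Pi w=\mu+\frac\ell2+\frac{a\ell x}8,\qquad\Pi(w\tilde h)=\frac{a\ell\zeta y}{16}.$$

Let $S$ be the image of $\Pi/(1+F^0)$ under $\varphi\mapsto\pm(\varphi/\pi,0)$, with a fair sign. These states have value $w(\varphi)$ under both laws. The full law of $\varphi$ under $P^j$ is $(1+j\tilde h)\Pi$. Hence (11) and 4(ii) hold. Equation (10) holds at stage $t$ with
$$\mu_t=\mu+\frac\ell2,\qquad\ell_t=\frac\ell8,\qquad\delta_t=\frac{\ell^2}{288\pi m}\asymp\{\log(1/\delta_{t+1})\}^{-1/2}.$$
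The intervals $[\mu_t,\mu_t+\ell_t]$ are nested in $[1/2,3/4]$ and do not depend on $n$. This completes the induction and gives
$$\delta_1\asymp(\log_{T-1}n)^{-1/2}.$$

**Step 4: Indistinguishability.** The signed measure in Lemma 2(b) is $\{f_t^1(V_{t+1}^1)-f_t^0(V_{t+1}^0)\}S$. It is symmetric about the origin and has mass zero by (11). It therefore annihilates affine functions on the square. The kernel $K_{t+1}^0\{\cdot\mid(x,y),a\}$ is affine in $(x,y)$, by Step 3 or by its definition at stage $T$. So condition (b) holds.

Give the remaining initial mass $1/2$ to the state $(-\delta_1/(2\ell_1),1)$. There, (10) gives $Q_1^j(\cdot,1)-Q_1^j(\cdot,-1)=(2j-1)\delta_1$. By Lemma 2, every procedure has expected regret at least $\delta_1/8$ under one of the two laws. ∎

## References

Amortila, P., Jiang, N. and Xie, T. (2020). A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075.

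Asadi, K. and Littman, M. L. (2017). An alternative softmax operator for reinforcement learning. *International Conference on Machine Learning*.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 497–521.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Díaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Dong, L., Laber, E., Goldberg, Y., Song, R. and Yang, S. (2020). Ascertaining properties of weighting in the estimation of optimal treatment regimes under monotone missingness. *Statistics in Medicine* 39, 3503–3520.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40, 40–50.

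Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *Journal of the American Statistical Association* 106, 157–165.

Meza, I. and Singh, R. (2025). Nested nonparametric instrumental variable regression. arXiv:2112.14249.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B* 65, 331–355.

Murphy, S. A. (2005). A generalization error for Q-learning. *Journal of Machine Learning Research* 6, 1073–1097.

Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.

Shortreed, S. M., Laber, E., Stroup, T. S. and Pineau, J. (2014). A multiple imputation strategy for sequential multiple assignment randomized trials. *Statistics in Medicine* 33, 4202–4214.

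Sun, J., Fu, B. and Su, L. (2025a). Weighted Q-learning for optimal dynamic treatment regimes with nonignorable missing covariates. *Biometrics* 81. arXiv:2312.01735.

Sun, J., Fu, B. and Su, L. (2025b). Robust estimation of optimal dynamic treatment regimes with nonignorable missing covariates. arXiv:2506.22892.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, H., Xu, Y., Lu, W. and Song, R. (2025). Off-policy evaluation under nonignorable missing data. *International Conference on Machine Learning*. arXiv:2507.06961.

Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *International Conference on Learning Representations*.

Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. *Biometrika* 106, 875–888.
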